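# A discrete symmetric kernel dominates the frequency estimator of count data in Euclidean distance for all large sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete kernel estimators were designed to improve on the frequency estimator of a count data distribution. Under mean integrated squared error, no estimator dominates the frequency estimator. We show that this obstacle depends on the square. Let the error be the Euclidean distance, or its power of any order $r\ge1$, $r\ne2$. For all sufficiently large sample sizes, the three-point symmetric kernel with suitable data-driven local bandwidths is then at least as good as the frequency estimator at every distribution on $\mathbb N$. It is strictly better at every distribution with three or more support points. For counts in $\{0,\dots,m\}$, $m\ge2$, domination also holds for the same powers of any inner-product norm, and for the integrated $r$-th power error with $r>1$, $r\neq2$. The gain is small in general, but it can be made of first order at one prescribed distribution whose support is finite and has at least four points (the whole range, for bounded counts).

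**Keywords** Admissibility · Discrete kernel · Frequency estimator · Stein effect

**Mathematics Subject Classification (2010)** 62C15 · 62G07 · 62G20

## 1 Introduction

The probability mass function (pmf) $f$ of a count variable is usually estimated from independent observations $X_1,\dots,X_n$ by the frequencies
$$\tilde f(x)=\frac1n\sum_{i=1}^n\mathbf 1_{X_i=x}.$$
A discrete kernel estimator replaces each indicator by a pmf concentrated near $X_i$ (Aitchison and Aitken, 1976; Wang and van Ryzin, 1981; Kokonendji and Senga Kiessé, 2011). Senga Kiessé and Durrieu (2020) derived a family of optimal symmetric kernels. Its three-point member outperformed $\tilde f$ at every sample size in their Poisson simulations.

The question behind such comparisons is whether a kernel estimator can replace $\tilde f$ without being worse at any distribution. For squared error the answer is no, because $\tilde f$ is admissible (Johnson, 1971; Alam, 1979; Olkin and Sobel, 1979; Brown, 1981). Known improvements under that error are therefore asymptotic, or hold on part of the simplex (Fienberg and Holland, 1973; Bhattacharya and Oliver, 2019). Gutmann (1982) showed, moreover, that combining independent problems with finite sample spaces cannot produce the paradox of Stein (1956).

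We prove that the answer becomes yes, for large $n$, when the integrated squared error is replaced by its square root. The comparison is between exact risks, and one sample size threshold serves all count distributions. The same holds for every power $r\ge1$ of the Euclidean distance except $r=2$ and, for bounded counts, for the integrated $r$-th power error with $r>1$, $r\ne2$. We know of no earlier estimator that dominates $\tilde f$ under any of these errors.

Reducing a risk comparison to a differential inequality, and expecting a gradient condition to be necessary for admissibility, are ideas from Brown (1979) and from second-order admissibility (Ghosh and Sinha, 1981; DasGupta and Ghosh, 1983). Here we show that the gradient condition fails for $\tilde f$ under all the errors above. We then turn this local fact into exact domination, up to the boundary of the simplex and, for the Euclidean distance, on all of $\mathbb N$.

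## 2 Discrete associated kernels

Let the support $\mathcal S$ be $\mathbb N$ or $\{0,\dots,m\}$. The three-point kernel of Senga Kiessé and Durrieu (2020) is
$$K_{x,h}(x)=1-2h/3,\qquad K_{x,h}(x\pm1)=h/3,\qquad 0\le h\le1 .$$
At an endpoint of $\mathcal S$, the mass that would leave $\mathcal S$ stays at $x$. A *bandwidth rule* computes from the sample a bandwidth $h_x\in[0,1]$ for each observed value $x$. It defines the pmf
$$\hat f_h(y)=\sum_x\tilde f(x)K_{x,h_x}(y).$$
With $a_x=h_x\tilde f(x)/3$, we have
$$\hat f_h-\tilde f=\Delta a,\qquad(\Delta a)_x=a_{x-1}-2a_x+a_{x+1},\tag{1}$$
where $a_{-1}=a_0$ and, for bounded counts, $a_{m+1}=a_m$.

### 2.1 Examples of errors

The risk of an estimator is $R(\hat f,f)=\mathbb E_f\,\ell(\hat f-f)$. We write $|z|$ for the Euclidean norm and consider two families.

*Example 1* The integrated $r$-th power error is $\ell(z)=\sum_x|z(x)|^r$, with $r>1$.

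*Example 2* Let $\ell(z)=Q(z)^{r/2}$, where $r\ge1$ and $Q$ is a quadratic form that is positive definite on vectors with zero sum. For $r=1$ this includes the Euclidean distance between pmfs and that between distribution functions. On $\mathbb N$ we only use $Q(z)=|z|^2$.

### 2.2 Mean integrated squared error

We recall the classical result and its stepwise Bayes proof.

**Proposition 1** *Let $r=2$ and $n\ge1$. If $R(\hat f,f)\le R(\tilde f,f)$ for every pmf $f$ on $\mathcal S$, then $\hat f=\tilde f$.*

*Proof.* Let $A\subset\mathcal S$ be finite. Assume inductively that $\hat f=\tilde f$ on samples whose set of values is a proper subset of $A$. For $f$ supported in $A$, only samples with set of values $A$ contribute to the risk difference. Integrate this difference against $\prod_{x\in A}f(x)^{-1}df$. The Dirichlet law with parameter $n\tilde f$ has mean $\tilde f$, so the result is a combination of the numbers $Q(\hat f-\tilde f)$ with positive coefficients. All these numbers must vanish. ∎

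## 3 Dominating symmetric kernel estimators

**Theorem 1** *Let $\mathcal S=\mathbb N$ and $\ell(z)=|z|^r$, with $r\ge1$ and $r\ne2$. For every $n\ge n_0(r)$ there is a bandwidth rule such that*
$$R(\hat f_h,f)\le R(\tilde f,f)\quad\text{for every pmf } f \text{ on }\mathcal S.\tag{2}$$
*The inequality is strict whenever $f$ has at least three support points.*

**Theorem 2** *Let $\mathcal S=\{0,\dots,m\}$ with $m\ge2$, and let $\ell$ be as in Example 1 or 2, with $r\ne2$. For every $n\ge n_0(m,\ell)$ there is a bandwidth rule satisfying (2), with strict inequality whenever $f$ has full support.*

In both settings, Proposition 1 shows that $\tilde f$ is admissible for infinitely many $n$ if and only if $r=2$.

**Theorem 3** *(i) In Theorem 1, fix a pmf $f_0$ with finite support of at least four points. In Theorem 2, assume $m\ge3$ and fix $f_0$ with full support. With $n_0$ also depending on $f_0$, the rules can be chosen so that, in addition,*
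$$\limsup_{n\to\infty}R(\hat f_h,f_0)/R(\tilde f,f_0)<1 .$$

*(ii) In Theorem 2, let $\ell(z)$ be $\sum_x|z(x)|^r$ or $|z|^r$, and let $f_0$ be uniform. For each $\alpha>0$ and $m\ge m_0(\alpha,r)$, the rules can be chosen so that this upper limit is at most $\alpha$.*

All remaining proofs are given in the appendices.

*Remark 1* The rules use a different bandwidth at each observed value. We make no claim for a single global bandwidth. We do not compute $n_0$. Away from $f_0$ the gain may be very small. In Theorem 1 it can be exponentially small, since the rule acts only on samples with few distinct values.

## 4 Comparison with the frequency estimator

In this section $\mathcal S=\{0,\dots,m\}$, $m\ge2$, $k=m+1$ and $r\ne2$. Let $\mathcal P$ be the set of positive pmfs on $\mathcal S$, $u$ the uniform pmf, and $H$ the space of vectors with zero sum. Put $e_x=\delta_x-u$, $\tau=n^{-1/2}$ and $Z=(\tilde f-f)/\tau$. The letters $c,C$ denote positive constants.

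### 4.1 Risk difference

With $\psi(t)=|t|^{r-1}\operatorname{sgn}t$, both errors can be written on $H$ as
$$\ell(z)=\frac1r\int|\langle\xi,z\rangle|^r\mu(d\xi),\qquad\nabla\ell(z)=\int\psi(\langle\xi,z\rangle)\,\xi\,\mu(d\xi),$$
where $\nabla\ell(0)=0$. In Example 1, $\mu$ has mass $r$ at each $e_x$. In Example 2, $\mu$ has a density on the unit sphere of $H$ that is bounded above and away from zero. To see this, write $\ell(z)=c\,\mathbb E|\langle\Gamma,z\rangle|^r$ with $\Gamma$ Gaussian of covariance $Q$.

Define $\Omega(z,t)=t\sum_x(|z(x)|+t)^{r-2}$ in Example 1, and $\Omega(z,t)=t(|z|+t)^{r-2}$ in Example 2, with $\Omega(z,0)=0$. Put $\Psi(z,t)=t\,\Omega(z,t)$. Both functions are non-decreasing in $t$, and $\Psi(z,\lambda t)\le\lambda^{r+1}\Psi(z,t)$ for $\lambda\ge1$. The elementary bounds for powers give
$$|\nabla\ell(z+w)-\nabla\ell(z)|\le C\Omega(z,|w|),\qquad \ell(z+w)-\ell(z)\le\langle\nabla\ell(z),w\rangle+C\Psi(z,|w|).\tag{3}$$
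For $\ell(z)=|z|^r$ these hold in any Hilbert space.

For an $H$-valued field $v$ on the simplex, set
$$U_n(v,f)=\tau^{-1}\mathbb E_f\langle\nabla\ell(Z),v(\tilde f)\rangle,\qquad W_n(v,f)=\tau^{-2}\,\mathbb E_f\Psi(Z,\tau|v(\tilde f)|).$$
By (3) and homogeneity,
$$n^{1+r/2}\{R(\tilde f+v(\tilde f)/n,f)-R(\tilde f,f)\}\le U_n(v,f)+CW_n(v,f).\tag{4}$$

### 4.2 Interior of the simplex

Let $\Sigma=\operatorname{diag}(f)-ff^{\top}$. Let $\kappa_2(\xi)$ and $\kappa_3(\xi)$ be the variance and third central moment of $\xi(X)$ under $f$. Put $\gamma=r/2-1$ and $c_r=\mathbb E|\zeta|^r$, with $\zeta$ standard normal. Define
$$\mathcal Av(f)=c_r\int\kappa_2^{\gamma}\Big\{\langle\xi,Dv(f)\Sigma\xi\rangle+\frac\gamma3\,\frac{\kappa_3}{\kappa_2}\langle\xi,v(f)\rangle\Big\}\mu(d\xi).\tag{5}$$

**Lemma 1** *Let $f$ range over a compact subset of $\mathcal P$. Suppose that $v$ is $C^2$, that $|D^iv(x)|\le b_i(1+|x-f|/\tau)^4$ on the simplex for $i=0,1,2$, and that $\tau b_0\le1$. Then, uniformly in $f$ and $v$,*
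$$U_n(v,f)=\mathcal Av(f)+o(1)(b_0+b_1)+O(\tau b_2),\qquad W_n(v,f)\le Cb_0^2+o(1)b_0 .$$

The next statement is the one that fails for squared error.

**Proposition 2** *For every $F\in C_c^\infty(\mathcal P)$ there is $v\in C_c^\infty(\mathcal P;H)$ with $\mathcal Av=F$.*

### 4.3 Boundary of the simplex

Let $\pi(f)=\prod_xf(x)$. For an integer $a\ge1$, put
$$g_n(\tilde f)=\varpi_n\,(\tilde f-u),\qquad\varpi_n=\prod_{x}\prod_{i=0}^{a-1}\big(\tilde f(x)-i/n\big).$$
On every sample, $0\le\varpi_n\le\pi(\tilde f)^a$.

**Proposition 3** *Given $C_1>0$, there are $a$ and $c>0$ such that*
$$U_n(\varepsilon g_n,f)+C_1W_n(\varepsilon g_n,f)\le-c\,\varepsilon\,\pi(f)^{a+r}$$
*whenever $n\ge(ka)^2$, $0<\varepsilon\le1$, $f\in\mathcal P$ and $\min f\le1/(2k)$.*

Combining the interior and boundary constructions gives the result from which the theorems follow.

**Proposition 4** *Given $C_0>0$, for all large $n$ there is a field $v_n$ with $|v_n(\tilde f)|\le C\sqrt n\,\min\tilde f$ such that*
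$$U_n(v_n,f)+C_0W_n(v_n,f)<0\quad\text{for all }f\in\mathcal P.$$
*If $m\ge3$ and $f_0\in\mathcal P$ is given, the left side can also be made at most $-cn$ at $f_0$.*

## 5 Concluding comments

For powers $r\ge1$ of the Euclidean distance and large samples, the frequency estimator is admissible only when $r=2$. For every other such power, the simplest symmetric kernel improves on it at all count distributions with three or more values.

The argument does not cover every non-quadratic error. It excludes $r=1$ in Example 1, where lattice effects enter Lemma 1 at leading order. It also says nothing about the integrated $r$-th power error between distribution functions, for which the form in (7) below is closed. Useful values of $n_0$, and first-order gains at a distribution with infinite support, remain to be obtained.

## A Appendices: Proofs

### A.1 Proof of Lemma 1

Let $G\sim N(0,\Sigma)$ have density $\varphi$ on $H$. The vector $Z$ lies on a translated lattice whose Voronoi cells are centrally symmetric, with diameter $O(\tau)$ and volume $V\asymp\tau^m$. For $|z|\le\log n$, Stirling's formula gives
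$$\Pr(Z=z)=V\varphi(z)\{1+\tau P(z)+O(\tau^2\log^6n)\},\qquad P(z)=\sum_x\Big(\frac{z(x)^3}{6f(x)^2}-\frac{z(x)}{2f(x)}\Big).$$
By Hoeffding's inequality, $\Pr(|Z|>\log n)$ is smaller than every power of $\tau$, and this event can be ignored. Let $d(z)=\min_x|z(x)|$ in Example 1 and $d(z)=|z|$ in Example 2.

Compare $\sum_zV\varphi(z)\nabla\ell(z)$, cell by cell, with $\int\varphi\nabla\ell=0$.

- On a cell with $d\ge C\tau$, the midpoint error is at most $CV\tau^2(1+d^{r-3})e^{-c|z|^2}$. These errors sum to $O(\tau^r+\tau^2\log n)$ in Example 1. They sum to $O(\tau^2\log n)$ in Example 2, because $m\ge2$.
- In Example 1, the other cells have Gaussian-weighted volume $O(\tau)$, and the oscillation on each is $O(\tau^{r-1}+\tau)$. In Example 2 they contribute $O(\tau^m)$.

The sum is therefore $o(\tau)$. Convergence of Riemann sums now gives
$$\tau^{-1}\mathbb E\nabla\ell(Z)\to\mathbb E[\nabla\ell(G)P(G)],\qquad\mathbb E[Z\otimes\nabla\ell(Z)]\to\mathbb E[G\otimes\nabla\ell(G)].$$
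Given $\langle\xi,G\rangle=\kappa_2^{1/2}\zeta$, the mean of $G$ is $\kappa_2^{-1/2}\zeta\,\Sigma\xi$, and that of $P(G)$ is $\kappa_3(\zeta^3-3\zeta)/(6\kappa_2^{3/2})$. Also $\mathbb E[\psi(\zeta)(\zeta^3-3\zeta)]=(r-2)c_r$. Taylor's formula for $v(f+\tau Z)$ thus yields the claim for $U_n$, with $\mathcal A$ as in (5).

Next, for fixed $j$ and $0<t\le1$,
$$\mathbb E[(1+|Z|)^j\Omega(Z,t)]\le Ct+o(\tau).\tag{6}$$
This is immediate for $r>2$. For $r<2$, use $\Omega\le Ct\,d^{r-2}$ where $d\ge C\tau$; the function $d^{r-2}$ is locally integrable. The other points contribute $O(\tau t^{r-1})=O(t+\tau^r)$ in Example 1, and $O(\tau^m)$ in Example 2.

The claim for $W_n$ follows from (6) with $t=\tau b_0$ and the growth bound on $\Psi$. ∎

### A.2 Proof of Proposition 2

Parametrise $\mathcal P$ by $f\propto e^\theta$, $\theta\in H$. Differentiation in $\theta$ along $\xi$ sends $f$ to $\Sigma\xi$ and $\kappa_2(\xi)$ to $\kappa_3(\xi)$. The matrix $M=c_r\int\kappa_2^\gamma\,\xi\otimes\xi\,d\mu$ is positive definite on $H$, and (5) becomes
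$$\mathcal Av=\operatorname{div}_\theta(Mv)-\langle\omega,Mv\rangle,\qquad\omega=\tfrac{2\gamma}3\beta,$$
where $\beta\in H$ is determined by
$$\int\kappa_2^\gamma\Big(\frac{\kappa_3}{\kappa_2}-\langle\xi,\beta\rangle\Big)\xi\,d\mu=0.\tag{7}$$
We first show that the form $\langle\beta,d\theta\rangle$ is not closed.

*Example 1.* Write $f_x=f(x)$ and $V_x=f_x(1-f_x)$. Equation (7) says that $V_x^\gamma(1-2f_x-\beta_x)$ has a common value $\lambda$. Since $\sum\beta_x=0$, we get $\lambda=(k-2)/\sum_xV_x^{-\gamma}$. Hence
$$\langle\beta,d\theta\rangle=\sum_x(1-2f_x)\frac{df_x}{f_x}-\lambda\sum_xV_x^{-\gamma}\frac{df_x}{f_x}.$$
Both sums are closed. Closedness of the whole would force $d\lambda$ and the second sum to be linearly dependent on $H$. As $\gamma\ne0$ and $k>2$, the vectors
$$\big(V_x^{-\gamma-1}(1-2f_x)\big)_x,\qquad\big(V_x^{-\gamma-1}(1-f_x)\big)_x,\qquad(1)_x$$
would be dependent. So would $(1)_x$, $(f_x)_x$ and $(V_x^{r/2})_x$. This is false for $f$ near $(0,\frac13,\frac23,0,\dots,0)$.

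*Example 2.* Suppose the form is closed. Label three values $0,1,2$ so that $\delta_1-\delta_2$ is a longest side of the triangle $\delta_0,\delta_1,\delta_2$ in the norm $Q^{1/2}$. For $1\le j\le m$, put $u_j=\delta_j-\delta_0$, $y_j=\langle\xi,u_j\rangle$ and $f_j/f_0=\varepsilon s_j$.

As $\varepsilon\to0$, the coordinates $(\beta_1,\dots,\beta_m)$ converge locally uniformly to the solution of (7) with
$$\kappa_2=\sum_js_jy_j^2,\qquad\kappa_3=\sum_js_jy_j^3.$$
We keep the notation $\beta,M$ for this limiting problem. Loop integrals pass to the limit, so $\sum_j\beta_j\,d\log s_j$ is closed.

If a closed form is invariant under translations in some direction, its component in that direction is constant, as one sees by integrating around parallelograms. Since $\beta$ is homogeneous of degree zero, $\sum_j\beta_j$ is constant.

The ratio $\kappa_3/\kappa_2$ is bounded, and $(y_1^2+y_2^2)^{-1/2}$ is $\mu$-integrable. Hence $\beta$ extends continuously to $s_3=\dots=s_m=0$, $s_1,s_2>0$. Translating $\log s_3,\dots,\log s_m$ to $-\infty$ gives a closed form independent of these variables. Thus $\beta_3,\dots,\beta_m$ are constant on this face, where we now work.

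Take $s_1=1$ and $s_2\to0$. We claim that $\beta\to(1,0,\dots,0)$. The difference between these vectors solves a linear system with matrix and right side
$$\int\kappa_2^\gamma y_iy_j\,d\mu,\qquad\int\kappa_2^{\gamma-1}s_2y_2^2(y_2-y_1)\,y_i\,d\mu .$$
For $r>1$, dominated convergence gives a positive definite limiting matrix and a zero right side. For $r=1$, the right side is bounded, because $\int t^2(y_1^2+t^2)^{-3/2}dy_1=2$, and its first entry tends to zero. The first row of the matrix stays bounded, and its first entry has a positive limit. The least eigenvalue of the remaining diagonal block tends to infinity, because $1/|y_1|$ is not integrable. The claim follows in both cases.

Consequently $\beta_j=0$ for $j\ge3$, and $\beta_1+\beta_2=1$, throughout the face. Equation (7) now reads
$$\int\kappa_2^\gamma\Big(\frac{s_1y_1^2}{\kappa_2}-\beta_1\Big)(y_1-y_2)\,\xi\,d\mu=0.$$
In terms of $N=M(u_1-u_2)$, this is $s_1\partial_{s_1}N=\gamma\beta_1N$. So, for fixed $z$ and $s_2=1$, the sign of $\langle N,z\rangle$ does not depend on $s_1$.

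Differentiating the representation of $\ell$ twice gives $M=\mathbb E\nabla^2\ell(\sqrt{s_1}\zeta u_1+\zeta'u_2)$, with $\zeta,\zeta'$ independent standard normal variables. In polar coordinates, $M$ is a positive multiple of the average of $\nabla^2\ell(u_1\cos\phi+u_2\sin\phi)$ with weight
$$(s_1^{-1}\cos^2\phi+\sin^2\phi)^{-r/2}.$$
Since $r\ge1$, this average tends to $\nabla^2\ell(u_1)$ as $s_1\to\infty$, and to $\nabla^2\ell(u_2)$ as $s_1\to0$.

Choose $z$ with $Q(u_1,z)=Q(u_2,z)=1$. Then $\nabla^2\ell(u_i)(u_1-u_2,z)$ is a positive multiple of $(r-2)Q(u_1-u_2,u_i)$. The angles adjacent to a longest side are acute, so these two numbers have opposite signs. This is a contradiction.

*Solving the equation.* In both examples there are orthonormal coordinates and a ball on which $\varkappa=\partial_1\omega_2-\partial_2\omega_1$ does not vanish. Put $D_i=\partial_i-\omega_i$, so that $\mathcal Av=\sum_iD_iJ_i$ for $J=Mv$. The field $J=(D_2\phi,-D_1\phi,0,\dots,0)$ gives $\sum_iD_iJ_i=-\varkappa\phi$. Taking $\phi=-F/\varkappa$ solves the problem for $F$ supported in the ball.

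For general $F$, move the origin to the centre of the ball and try $J=\chi(\theta)\theta$. The equation becomes
$$\langle\theta,\nabla\chi\rangle+(m-\langle\omega,\theta\rangle)\chi=F.$$
This linear equation along rays has a solution that is smooth off the origin and zero for large $|\theta|$. Cut it off near the origin. The resulting error is supported in the ball, and the previous construction removes it. ∎

### A.3 Proof of Proposition 3

Put $A=ka$ and $b=1/n$. Constants in this proof do not depend on $a,n,f,\varepsilon$.

*A one-dimensional estimate.* Let $Y$ be a sum of i.i.d. centred variables bounded by $2b$. Let $\sigma^2=\operatorname{Var}Y$ and $s=\sigma+b$. For each $j\ge3$,
$$|\Pr(Y\le y)-\Phi(y/s)|\le C_j\,(b/s)(1+|y|/s)^{-j}.$$
If $\sigma<b$, this follows from Bernstein's inequality. If $\sigma\ge b$, it follows from the non-uniform Berry–Esseen bound
$$|\Pr(Y\le\sigma y)-\Phi(y)|\le C_j(L_3+L_j)(1+|y|)^{-j}$$
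(Petrov, 1995, Chapter 5). Here $L_i\le(2b/\sigma)^{i-2}$ is the sum of the $i$-th absolute moments of the summands, divided by $\sigma^i$.

Integrate against $d\psi(y+t)$, with $j>r$. For $q(t)=\mathbb E\psi(s\zeta+t)$ we obtain
$$|\mathbb E\psi(Y+t)-q(t)|\le Cb(s+|t|)^{r-2}.\tag{8}$$
By scaling, the odd function $q$ satisfies
$$t\,q(t)\ge ct^2(s+|t|)^{r-2},\qquad0\le q'(t)\le C(s+|t|)^{r-2}.\tag{9}$$

*An exact change of measure.* Weighting the multinomial law by $\varpi_n$ gives total mass $c_n\pi(f)^a$, where $c_n=\prod_{i<A}(1-i/n)\in[\frac12,1]$. Under the normalised law, with expectation $\mathbb E'$, the counts equal $a$ in every cell plus a multinomial vector with parameters $(n-A,f)$. Therefore
$$\langle\xi,\tilde f-f\rangle=Y-t,\qquad t=Ab\eta,\qquad\eta=\langle\xi,f-u\rangle,$$
with $Y$ as above and $\sigma^2=(n-A)\kappa_2(\xi)/n^2$. Put $\Lambda=(s+|t|)^{r-2}$. Since $n\ge A^2$, we have $s+|t|\le4\tau$. By (8), (9) and Bernstein's inequality,
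$$\eta\,\mathbb E'\psi(Y-t)\le(-cA\eta^2+C)\,b\Lambda,\qquad\mathbb E'|Y-t|^r\le C(s+|t|)^r\le Cb\Lambda,$$
$$\mathbb E'[\psi(Y-t+2b)-\psi(Y-t-2b)]\le Cb\Lambda.$$
We also have
$$\langle\nabla\ell(\tilde f-f),\tilde f-u\rangle=\int\{\eta\,\psi(Y-t)+|Y-t|^r\}\,d\mu,$$
$$\Omega(z,2b)\le C\int\{\psi(\langle\xi,z\rangle+2b)-\psi(\langle\xi,z\rangle-2b)\}\,d\mu .$$
For $r=1$, the last bound uses $\mu\{|\langle\xi,z\rangle|<2b\}\ge c\min(1,b/|z|)$. Finally, $\Psi(z,\varepsilon b|g_n|)\le2\varepsilon b\varpi_n\Omega(z,2b)$. Together these give
$$U_n+C_1W_n\le\varepsilon c_n\pi(f)^an^{r/2}b\,\{-cI_2+C(1+C_1)I_0\},\tag{10}$$
where $I_0=\int\Lambda\,d\mu$ and $I_2=A\int\eta^2\Lambda\,d\mu$.

*The ratio $I_0/I_2$ tends to zero uniformly as $A\to\infty$.* In Example 1, the variances $f_x(1-f_x)$ are ordered like the $f_x$. Both the smallest and the largest cell have $|\eta|\ge1/(2k^2)$. For $r>2$, the largest cell gives $I_0\le CI_2/A$. For $r<2$, the smallest cell and the bound $s+|t|\le3As$ give $I_0\le CA^{1-r}I_2$.

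In Example 2, we claim that for all $\vartheta>0$ and $0<\delta\le1/(32k)$,
$$\int_{|\eta|<\delta}(\sigma+\vartheta)^{r-2}d\mu\le C\delta\int_{|\eta|\ge1/(40k)}(\sigma+\vartheta)^{r-2}d\mu.\tag{11}$$
Let $x$ be the smallest cell. Then $\kappa_2(e_x)\le f_x$, whereas $\kappa_2(\xi)\ge f_x|\xi|^2$ on $H$. Translate the set $\{1\le|\xi|\le2,\ |\eta|<\delta|\xi|\}$ by $\lambda e_x$, with $\frac14\le\lambda\le\frac12$. This changes the homogeneous function $(\sigma+\vartheta|\xi|)^{r-2}$ by a bounded factor. It changes $\eta$ by $\lambda(f_x-1/k)$, and $|f_x-1/k|\ge1/(2k)$. Hence there are at least $c/\delta$ disjoint translates inside $\{\frac12\le|\xi|\le\frac52,\ |\eta|\ge|\xi|/(40k)\}$. Polar coordinates give (11).

Apply (11) with $\vartheta=b$ if $r<2$, using $s+|t|\le3As$. Apply it with $\vartheta=(1+A)b$ if $r>2$. In both cases $\int_{|\eta|<\delta}\Lambda\,d\mu\le C\delta I_2$. Thus $I_0/I_2\le C\delta+1/(A\delta^2)$, as required.

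For large $a$, the expression in braces in (10) is at most $-I_0$. The bounds $c\tau\sqrt{\min f}\le s+|t|\le4\tau$ give $n^{r/2}bI_0\ge c\,\pi(f)^r$. ∎

### A.4 Proof of Proposition 4

Put $C_1=3^{r+1}C_0$. For a sum of three fields, $U_n+C_0W_n$ is at most the sum of their values of $U_n+C_1W_n$. We call these values their *contributions*.

Choose $a$ by Proposition 3, and let $g(x)=\pi(x)^a(x-u)$. The polynomials $g_n$ converge to $g$ with all derivatives. Choose $F\in C_c^\infty(\mathcal P)$ with $F\ge0$ and $\mathcal Ag-F\le-1$ on $\{\min f\ge1/(2k)\}$. Proposition 2 gives a smooth compactly supported $v^{(1)}$ with $\mathcal Av^{(1)}=-F$.

If no $f_0$ is prescribed, set $v^{(2)}=0$. Otherwise we use shrinkage in the manner of Stein (1956) and Brown (1966). The principal part of $\mathcal Av$ is $\operatorname{tr}(B\,Dv)$, where $B=\Sigma M$ is invertible. Let $\chi\in C_c^\infty(\mathcal P)$ equal one near $f_0$. For $L\ge1$ put
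$$\rho=(|x-f_0|^2+L^2\tau^2)^{1/2},\qquad\lambda=(L\tau)^{1/2}\rho^{-5/2},\qquad v^{(2)}=-\chi\lambda\,B(f_0)^{-1}(x-f_0).$$
For large $n$, $|D^iv^{(2)}|\le C\lambda\rho^{1-i}$ for $i\le2$. Also $\rho(f)\le(1+|x-f|/\tau)\rho(x)$, so Lemma 1 applies.

Since $m\ge3$, we have $\operatorname{div}\{\lambda(x-f_0)\}\ge\lambda/2$. Hence $\mathcal Av^{(2)}\le-\lambda/4$ when $\rho$ is below a constant $\rho_0$. For $0<\varepsilon'\le1$ and $C\tau\le\rho\le\rho_0$, the contribution of $\varepsilon'v^{(2)}$ is therefore at most
$$\varepsilon'\lambda\Big\{-\tfrac14+o(1)+C\tau/\rho+C\varepsilon'(L\tau/\rho)^{1/2}\Big\},\tag{12}$$
with $\rho,\lambda$ evaluated at $f$ and $C$ independent of $L,\varepsilon'$. For large $L$ and small $\varepsilon'$, this is at most $-\varepsilon'\lambda/8$. At $f_0$ we have $\lambda=n/L^2$. Where $\rho>\rho_0$, the contribution is $o(1)$ on compact subsets of $\mathcal P$.

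Set $v_n=\varepsilon g_n+\varepsilon v^{(1)}+\varepsilon'v^{(2)}$. Choose $\delta>0$ so that $v^{(1)}$ and $\chi$ vanish when $\min x<\delta$, and put $\delta'=\min\{k^{-2/\delta},1/(2k)\}$. The stated bound on $|v_n|$ holds. There are three regions.

1. If $\min f\ge1/(2k)$, Lemma 1 bounds the total contribution by $-\varepsilon+C\varepsilon^2+o(1)$.

2. If $\delta'\le\min f\le1/(2k)$, Proposition 3 and Lemma 1 bound it by $-c\varepsilon+C\varepsilon^2+o(1)$.

3. If $\min f<\delta'$, every pmf $x$ with $\min x\ge\delta$ satisfies
$$\mathrm{KL}(x\|f)\ge\delta\log\frac1{\pi(f)}-\log k\ge\frac\delta2\log\frac1{\pi(f)}.$$
As $\Pr(\tilde f=x)\le e^{-n\mathrm{KL}(x\|f)}$, the last two fields contribute at most $n^C\pi(f)^{n\delta/2}$. Since $\pi(f)\le\frac12$, this is uniformly negligible against the gain $c\varepsilon\pi(f)^{a+r}$ of Proposition 3.

Choose $\varepsilon$ small and then $n$ large. The total is negative in all three regions, and at most $-cn$ at $f_0$. ∎

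### A.5 Proofs of Theorems 1, 2 and 3(i)

*Bounded counts.* Take $v_n$ from Proposition 4, with $C_0$ the constant in (4). The operator $\Delta$ in (1) maps $\mathbb R^k$ onto $H$ and annihilates constants. We can therefore solve $\Delta a=v_n(\tilde f)/n$ with $0\le a_x\le C|v_n(\tilde f)|/n$. Then $h_x=3a_x/\tilde f(x)\le C\tau\le1$ for large $n$.

If some value is unobserved, then $v_n=0$ and we take $h=0$. The risks are thus equal for $f\notin\mathcal P$. For $f\in\mathcal P$, (4) gives strict inequality. Since $n^{r/2}R(\tilde f,f_0)$ has a finite positive limit, the bound $-cn$ gives Theorem 3(i).

*Counts on $\mathbb N$.* Fix a set $A\subset\mathbb N$ of $k\ge3$ values and identify it with $\{0,\dots,m\}$. On samples whose set of values is exactly $A$, put $v=v_n(\tilde f)$ and $t=|v|/n$. For a constant $K\ge1$, solve
$$\Delta a=v/n-Kt\quad\text{on }A,\qquad a=0\quad\text{off }A.$$
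The right side is non-positive. By the discrete maximum principle, there is a unique solution and $0\le a\le CKt$, with $C$ depending only on $k$. So (1) again defines a bandwidth rule for large $n$. The displacement $w=\Delta a$ is non-negative off $A$, and $|w|\le CKt$.

Let $f$ be any pmf on $\mathbb N$ that is positive on $A$; otherwise these samples have probability zero. Put $\epsilon=1-f(A)$, and let $q$ be $f$ conditioned on $A$. Write $z=\tilde f-q$ and $z'=\tilde f-f$. Then $|z'-z|\le2\epsilon$ and $\sum_{x\in A}z'(x)=\epsilon$. Hence $|z'|\asymp|z|+\epsilon$.

Since $z'\le0$ off $A$, we have $\langle z',w\rangle\le\langle z',v/n\rangle-Kt\epsilon$. The two parts of (3) now give
$$\ell(z'+w)-\ell(z')\le\langle\nabla\ell(z),v/n\rangle-(cK-C)\,t\,\Omega(z,\epsilon)+C_Kt^2(|z|+\epsilon+t)^{r-2}.$$
Choose $K$ with $cK-C\ge1$. If $r<2$, the last term is at most $C_K\Psi(z,t)$. If $r>2$, it is at most $t\,\Omega(z,\epsilon)$ when $\epsilon/t$ exceeds a large constant, and it is $O(\Psi(z,t))$ otherwise. In all cases,
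$$\ell(z'+w)-\ell(z')\le\langle\nabla\ell(z),v/n\rangle+C_0\Psi(z,t),$$
with $C_0$ depending only on $k$ and $r$. Use this $C_0$ in Proposition 4.

Given that all observations lie in $A$, they form a sample from $q$. The samples with set of values $A$ therefore change the risk by at most
$$(1-\epsilon)^nn^{-1-r/2}\{U_n(v_n,q)+C_0W_n(v_n,q)\}<0.$$
Different sets $A$ correspond to disjoint events, and the threshold on $n$ does not depend on the location of $A$. Apply the construction to all three-point sets, and take $h=0$ on other samples. This proves Theorem 1. Applying it also to the support of $f_0$ proves Theorem 3(i). ∎

### A.6 Proof of Theorem 3(ii)

*The Gaussian problem.* Let $G$ be standard normal on $H$, and estimate $\theta$ from $X=\theta+G$. In this step, constants depend only on $r$. Put
$$S(x)=-\varepsilon_0\,x\,(L_0^2+|x|^2)^{-5/4}.$$
By symmetry, $\mathbb E\nabla\ell(G)=0$ and $\mathbb E[G\otimes\nabla\ell(G)]=B_0I$, with $B_0=r\,\mathbb E\ell(G)/m\ge c/m$.

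The constant in the second part of (3) does not depend on $m$ for these errors. For fixed $j$ and $t\le1$, the moments $\mathbb E[(1+|G|)^j|\nabla\ell(G)|]$ and $\mathbb E[(1+|G|)^j\Omega(G,t)]/t$ are at most $m^C$. Taylor's formula, as in (12), gives for $L_0\ge1$ and $\varepsilon_0\le1$
$$\mathbb E\ell(G+S(X))-\mathbb E\ell(G)\le\varepsilon_0(L_0^2+|\theta|^2)^{-5/4}\{-B_0/2+m^C/L_0+m^C\varepsilon_0\}.$$
Take $L_0=1/\varepsilon_0$ equal to a large power of $m$. The right side is then at most $-m^{-C}(1+|\theta|)^{-5/2}$.

Now replace the estimate $X+S(X)$ by zero when $X$ belongs to
$$\mathcal T=\{x:\ |x|^2\le m+m^{2/3},\ \max_j|x_j|\le\log m\}.$$
This adds at most $\ell(\theta)p(\theta)$ to the risk, where
$$p(\theta)=\Pr\{X\in\mathcal T,\ \ell(G+S(X))<\ell(\theta)\}.$$
For large $m$ we have $p(\theta)\le e^{-c\log^2m}$, by the following three cases.

- If some $|\theta_j|>2\log m$, the event requires $|G_j|>\log m$.
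- If $|\theta|^2>4m^{2/3}$, it requires $|G|^2\le m-m^{2/3}$ or $\langle\theta,G\rangle\le-|\theta|^2/4$.
- Otherwise $\ell(\theta)^{1/r}=o(\mathbb E[\ell(G)^{1/r}])$ and $\ell(S(X))\le1$. Gaussian concentration for the norm $\ell^{1/r}$ gives the bound.

In addition, $p(\theta)\le e^{-c|\theta|^2}$ for $|\theta|\ge6\sqrt m$. So for large $m$ the modified estimator has risk strictly below $\mathbb E\ell(G)$ at every $\theta$. Since $\Pr(G\notin\mathcal T)\le e^{-c\log^2m}$, its risk at zero is at most $\alpha\,\mathbb E\ell(G)$.

*Transfer to counts.* Fix such an $m$. Put $X=\sqrt{kn}(\tilde f-u)$ and $\theta=\sqrt{kn}(f-u)$. The matrix $B(u)$ is scalar, so $S$ corresponds to $\varepsilon'v^{(2)}$ in A.4, with $L=L_0/\sqrt k$ and some $\varepsilon'\le1$. Replace this field by $-n(\tilde f-u)$ when $X\in\mathcal T$.

By Hoeffding's inequality, the replacement changes its contribution by at most $Cne^{-c|\theta|^2}$. For $|\theta|$ above a large constant $R$ and $\rho\le\rho_0$, the bound (12) is at most $-cn|\theta|^{-5/2}$, which absorbs this change. The argument of A.4 therefore gives domination for $|\theta|\ge R$.

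For $|\theta|\le R$, the other two fields move $\tilde f$ by only $O(1/n)$. The central limit theorem and uniform integrability show that $(kn)^{r/2}$ times the risk difference converges uniformly to the Gaussian risk difference. That function is continuous and negative, so domination holds here too for large $n$. Its value at $\theta=0$ gives the stated ratio. The bandwidth rule is obtained as in A.5. ∎
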